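# SAMPLED SEARCH DIRECTIONS FOR THE MONOTONE SEMI-DEFINITE LCP, AND SEMI-DEFINITE PROGRAMS WITH $O(n)$ CONSTRAINTS IN $n^{25/8+o(1)}$ EXPECTED OPERATIONS PER DIGIT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the monotone LCP over $n\times n$ symmetric matrices with linear constraints of rank $m$, which includes semi-definite programs with $m$ constraints. Assuming that a solution exists and that a bound on its norm is known, we give a randomized infeasible path-following method with convergence ratio $3/5$. Its search direction is computed from sampled columns of a single Newton equation. For $m=O(n)$, with the current bounds for matrix multiplication, an iteration takes $n^{25/8+o(1)}$ expected operations in exact real arithmetic. This is the current cost of forming one Newton equation when $m=\Theta(n)$. The best previous exponent for dense semi-definite programs of this shape was $13/4$.

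## 1 Introduction

Path-following methods for the semi-definite linear program (SDLP) and the monotone semi-definite linear complementarity problem (SDLCP) [12] take many Newton steps, and each step is expensive. Tseng [21] analyzed infeasible methods that need between $O(\sqrt n)$ and $O(n)$ steps per digit, depending on the starting point, whenever a solution exists. To reduce the cost of a step, he suggested generating only some columns of the Newton equation, one for each chosen basis matrix.

Later work has reduced the total cost by reusing computations between steps. For dense SDLPs with $m=\Theta(n)$ constraints, Jiang et al. [9] obtained $n^{7/2+o(1)}$ operations, up to factors logarithmic in the accuracy. Huang et al. [8] improved the bound for large $m$, and Song and Zhang [18] improved it for small $m$. Song and Zhang [19] then reached $n^{13/4+o(1)}$ for $m=\Theta(n)$ by sampling inside a short-step method. One Newton equation of this size can be formed and solved in $n^{25/8+o(1)}$ operations [19], so a polynomial gap remained between taking one step and solving the problem. For linear programming, the corresponding gap has been closed [5, 17].

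In this paper we close the gap for $m=\Theta(n)$, for the monotone SDLCP as well as the SDLP (see Thms. 5.1 and 5.2). The exponent of [19] is improved for $m=n^z$ whenever $3/4<z<4/3$. The method is randomized and requires a bound on the norm of a solution. As in [19], we count exact arithmetic operations and do not bound bit complexity. The logarithmic factors are large, and we make no claim of practical efficiency.

The scaling is held fixed while the centering parameter decreases by a constant factor. The resulting nonlinear equation is solved approximately by about $n$ cheap inner steps, and several ingredients of these steps are known.

- They are matrix multiplicative weight updates [2, 6] driven by the Douglas–Rachford residual [13]. Long steps with a nonlinear parametrization of the central path are used for linear programming in [17].
- We sample entries [1] of differences of iterates [3] over dyadic intervals of time (cf. [19]).
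- These differences are kept small by nested averaging. This is related to [22], and to the use of several proximal centers in [11].

The main new ingredient is Lem. 2.3. It shows that, if a few suitably chosen rows are read exactly, sampling the remaining entries has the same effect as a perturbation of small spectral norm. It can be viewed as a matrix counterpart of the leverage-reducing reweighting in [4].

We now state the problem. Let $\mathcal S$ be the space of symmetric $n\times n$ matrices, with $\langle x,y\rangle:=\mathrm{tr}[xy]$, identity $e$, and semi-definite order $\succeq$. Following [21], $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the trace, Frobenius and spectral norms. We are given linearly independent $a_1,\dots,a_m\in\mathcal S$, which define $Ax:=(\langle a_k,x\rangle)_{k=1}^m$ and $A^*\lambda=\sum_k\lambda_ka_k$. We are also given $q\in\mathcal S$, $b\in\Re^m$, and $m\times m$ matrices $H_1,H_2$ such that $H_1w+H_2\lambda=0$ implies $w^T\lambda\ge0$. Let
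$$\mathcal F:=\{(x,y)\ :\ y=q+A^*\lambda,\ \ H_1Ax+H_2\lambda=b\ \text{ for some }\lambda\}.\tag{1.1}$$
This affine set is monotone: $\langle x-x',y-y'\rangle\ge0$ for any two of its points. The problem is to find $(x,y)\in\mathcal F$ with $x\succeq0$, $y\succeq0$ and $\langle x,y\rangle=0$.

The choice $H_1=I$, $H_2=0$ gives the SDLP
$$\min\{\langle q,x\rangle: Ax=b,\ x\succeq0\},\qquad \max\{-b^T\lambda: q+A^*\lambda\succeq0\}.\tag{1.2}$$
The choice $H_2=-I$, $b=0$ gives the constraint $y=Mx+q$ of [21], with $M=A^*H_1A$. Every monotone $M$ of rank $m$ has this form, since $M$ and its adjoint have the same range. [A block-diagonal problem is included by composing $M$ with the projection onto the blocks.]

Arithmetic operations, comparisons, square roots, and uniform or Gaussian random numbers have unit cost, and $\tilde O$ hides powers of $\log 2n$. Let $\mathrm{mm}(i,j,k)$ bound the cost of a matrix product with these three dimensions, in any order. We make the usual assumptions that it is nondecreasing and that $\mathrm{mm}(k,k,k)/k^2$ is nondecreasing, so inversion costs $\tilde O(\mathrm{mm}(k,k,k))$. Define
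$$N:=\mathrm{mm}(n,n,mn)+\mathrm{mm}(m,m,n^2),\qquad N^+:=N+m^2n+n\cdot\mathrm{mm}(n,n,\lceil\sqrt n\rceil).\tag{1.3}$$
The first quantity is the cost of a Newton step: scaling the $a_k$, and forming and inverting an $m\times m$ matrix. An iteration of our method costs $\tilde O(N^+)$. Notice that $N^+=\Omega(mn^2+n^3)$.

Throughout, $J_0$ is a sufficiently large absolute constant, $J$ is the least integer with $J\ge J_0$ and $2^J\ge J^{24}n$, and $T:=2^J$. Thus $J=O(\log 2n)$ and $T=\tilde O(n)$.

## 2 Sampling the Newton Equation

When the current $x$ is scaled to $e$, the primal-scaling Newton equation of [21] asks for the point of $\mathcal F$ whose two components have a prescribed sum. The first lemma describes this point.

**Lemma 2.1** *The matrix $K:=(H_1AA^*-H_2)^{-1}$ exists. For $g\in\mathcal S$, let*
$$Y(g):=q+A^*K\big(H_1A(g-q)-b\big).$$
*Then $(g-Y(g),Y(g))$ is the unique point of $\mathcal F$ with sum $g$, and $\|Y(g)-Y(g')\|\le\|g-g'\|$. Moreover, $\langle x,y\rangle$ is convex on $\mathcal F$.*

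**Proof.** If $(H_1AA^*-H_2)\lambda=0$, the hypothesis on $H_1,H_2$ with $w=-AA^*\lambda$ gives $\|A^*\lambda\|^2\le0$, so $\lambda=0$. The formula for $Y$ follows by substituting $x=g-y$ in (1.1). The difference $(u,v)$ of two points of $\mathcal F$ satisfies $\langle u,v\rangle\ge0$. This gives both $\|v\|\le\|u+v\|$ and the convexity. ■

We cannot afford to compute $Ag$ exactly at every inner step, so we estimate it. We use three standard facts about bounded random elements $d_i$ of $\mathcal S$, with $d:=\sum_id_i$.

**(F1)** If the $d_i$ are independent, have mean zero and satisfy $\|d_i\|_\infty\le1$, then $\mathsf E\,\mathrm{tr}\exp(\theta+d)\le\mathrm{tr}\exp(\theta+\mathsf Ed^2)$ for every $\theta\in\mathcal S$. This follows from Lieb's theorem [20, Cor. 3.3] and $\log\mathsf E\exp(d_i)\preceq\mathsf Ed_i^2$.

**(F2)** If the $d_i$ are independent, have mean zero and satisfy $\|d_i\|_\infty\le R$, then $\mathsf E\|d\|_\infty^2=O(J\|\mathsf Ed^2\|_\infty+J^2R^2)$. This is the integrated matrix Bernstein inequality [20].

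**(F3)** If the $d_i$ are martingale differences, then $\mathsf E\|d\|_\infty^2\le O(J)\sum_i\mathsf E\|d_i\|_\infty^2$ [10].

Our estimates come in levels $\ell=0,\dots,J-1$ of increasing accuracy. Let $k_\ell:=\lceil\sqrt{n2^\ell}\,\rceil$. If $2k_\ell>n$, the *level-$\ell$ compression* of $d\in\mathcal S$ is $d$ itself. Otherwise it is $\frac12(pd+dp)$, where $p$ is the orthogonal projection onto the range of $d\Omega$, and $\Omega$ is a fresh $n\times2k_\ell$ standard Gaussian matrix.

**Lemma 2.2** *If $d+\alpha$ is the level-$\ell$ compression of $d$, then*
$$\|d+\alpha\|_1\le\|d\|_1,\qquad \mathsf E\|\alpha\|_\infty\le\frac{7\|d\|_1}{\sqrt{n2^\ell}},\qquad \mathsf E\|\alpha\|^2\le\frac{7\|d\|_1^2}{2^\ell}.$$

**Proof.** We may assume $2k\le n$, where $k:=k_\ell$. Then $k\ge\max\{2,2^\ell\}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $d$. By [7, Thm. 10.6], with target rank and oversampling both equal to $k$,
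$$\mathsf E\|(e-p)d\|_\infty\le3\sigma_{k+1}+4k^{-1/2}\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}\le7\|d\|_1/k.$$
Projections do not increase the trace norm, so $\|d+\alpha\|_1$ and $\|\alpha\|_1$ are at most $\|d\|_1$. Finally, $\|\alpha\|^2\le\|\alpha\|_\infty\|\alpha\|_1$. ■

Given probabilities $\pi_{ij}$ for $i\le j$, the *$\pi$-sample* of $d\in\mathcal S$ is the symmetric matrix $\hat d$ whose entries with $i\le j$ are independent, equal to $d_{ij}/\pi_{ij}$ with probability $\pi_{ij}$ and to $0$ otherwise. Computing $A\hat d$ takes one column of $A$, and so $O(m)$ operations, for each selected entry. The *level-$\ell$ sample* uses $s_\ell:=(m+n)2^\ell$ and
$$\pi_{ij}:=1\ \text{ if } i\le n_\ell,\qquad \pi_{ij}:=\min\Big\{1,\ s_\ell\Big(\frac{d_{ij}^2}{\|d\|^2}+\frac1{n^2}\Big)\Big\}\ \text{ otherwise}.\tag{2.1}$$
[If $d=0$, then $\hat d:=0$.] The next lemma supplies the integers $n_\ell$ and the basis in which entries are taken.

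**Lemma 2.3** *In $\tilde O(N^+)$ operations one can find an orthonormal basis of $\Re^n$, integers $n_\ell\le2J2^\ell$, and linear mappings $L_\ell:\mathcal S\to\mathcal S$ with $AL_\ell=A$, for which the following holds. If $\hat d$ is the level-$\ell$ sample of $d$ in this basis and $\xi:=L_\ell(\hat d-d)$, then*
$$A\hat d=A(d+\xi),\qquad\mathsf E\xi=0,\qquad\mathsf E\|\xi\|^2\le\frac{4\|d\|^2}{2^\ell},\qquad\mathsf E\|\xi\|_\infty^2\le\frac{O(J^2)\|d\|^2}{4^\ell}.$$
*Each $L_\ell$ can be applied in $\tilde O(N^+)$ operations.*

**Proof.** For an orthogonal projection $p$ and a positive semi-definite $m\times m$ matrix $X$, let
$$\Sigma(p,X):=\sum_{k,k'}X_{kk'}\,pa_kpa_{k'}p.$$
If $X=\sum ww^T$, this equals $\sum(p(A^*w)p)^2$. Hence $\Sigma(p,X)$ is positive semi-definite and increasing in $X$, and $\Sigma(p',X)\preceq p'\Sigma(p,X)p'$ for any orthogonal projection $p'\preceq p$.

*Construction.* Fix $\ell$. We define projections $e=p_0\succeq p_1\succeq\cdots\succeq p_\ell$, together with
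$$C_rz:=p_rzp_r,\qquad G_0:=AA^*,\qquad G_r:=\tfrac12G_{r-1}+AC_rA^*.$$
Suppose $p_{r-1}$ is known. The trace of $\Sigma(p_{r-1},G_{r-1}^{-1})$ is $\mathrm{tr}[G_{r-1}^{-1}AC_{r-1}A^*]\le m$. So the quadratic form $m2^{-\ell}e-\Sigma(p_{r-1},G_{r-1}^{-1})$ has fewer than $2^\ell$ negative squares. Symmetric Gaussian elimination finds a subspace of the range of $p_{r-1}$, of codimension less than $2^\ell$ in that range, on which this form is nonnegative. Let $p_r$ project onto this subspace. Then
$$\Sigma(p_r,G_{r-1}^{-1})\preceq m2^{-\ell}e\quad(1\le r\le\ell),\qquad\Sigma(p_0,G_0^{-1})\preceq me.\tag{2.2}$$
Set
$$C:=\sum_{r=0}^\ell2^{r-\ell}C_r,\qquad G:=G_\ell=ACA^*,\qquad L_\ell:=CA^*G^{-1}A.$$
Then $AL_\ell=A$ and $C_\ell\preceq C\preceq2I$.

The null space $V_\ell$ of the last projection $p_\ell$ has dimension at most $\ell2^\ell$. Carry out the construction for every $\ell$, let $n_\ell:=\dim(V_0+\cdots+V_\ell)$, and choose an orthonormal basis whose first $n_\ell$ vectors span this sum, for every $\ell$. There are $O(J^2)$ rounds in all. Each needs a constant number of products of the shapes in $N$, one inversion, and $O(n^3)$ other operations. This proves the cost bounds.

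*Estimates.* If $z=C_\ell z$ and $\lambda=G^{-1}Az$, then $\lambda^TG\lambda=\langle C_\ell A^*\lambda,z\rangle\le(\lambda^TG\lambda)^{1/2}\|z\|$. Therefore
$$\|L_\ell z\|^2=\|CA^*\lambda\|^2\le2\lambda^TG\lambda\le2\|z\|^2.\tag{2.3}$$

Let $\zeta:=\hat d-d$ and $\sigma^2:=\|d\|^2/s_\ell$. The first $n_\ell$ rows and columns of $\zeta$ vanish, so $\zeta=C_\ell\zeta$. By (2.1), each entry of $\zeta$ has variance at most $\sigma^2$ and absolute value at most $n\|d\|/(2s_\ell)\le\|d\|/2^{\ell+1}$. Consequently, for every $w\in\Re^m$,
$$\mathsf E\langle\zeta,A^*w\rangle^2\le2\sigma^2\|C_\ell A^*w\|^2\le2\sigma^2w^TGw.$$
Thus $\lambda:=G^{-1}A\zeta$ satisfies $\mathsf E\lambda\lambda^T\preceq2\sigma^2G^{-1}$, and (2.3) gives $\mathsf E\|\xi\|^2\le4m\sigma^2\le4\|d\|^2/2^\ell$.

We have $G\succeq2^{r-1-\ell}G_{r-1}$ for $r\ge1$, and $G\succeq2^{-\ell}G_0$. So (2.2) gives, for $0\le r\le\ell$,
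$$\mathsf E(C_rA^*\lambda)^2\preceq2\sigma^2\Sigma(p_r,G^{-1})\preceq4\sigma^2m2^{-r}e.$$
Since $\xi=\sum_r2^{r-\ell}C_rA^*\lambda$, Minkowski's inequality yields, for every unit vector $w\in\Re^n$,
$$(\mathsf E\|\xi w\|^2)^{1/2}\le2\sigma\sqrt m\sum_{r=0}^\ell2^{r/2-\ell}\le7\sigma\sqrt{m/2^\ell}\le7\|d\|/2^\ell.$$
Hence $\|\mathsf E\xi^2\|_\infty\le49\|d\|^2/4^\ell$. By (2.3), the contribution to $\xi$ of a single pair $(i,j)$ has norm at most $\|d\|/2^\ell$. Now apply (F2). ■

## 3 An Infeasible Path-Following Method

Fix $\rho>0$. For $\mu\in[0,1]$, let $\mathcal F_\mu$ be the set (1.1) with $q$ and $b$ replaced by
$$(1-\mu)q+\mu\rho e\qquad\text{and}\qquad(1-\mu)b+\mu\rho H_1Ae.$$
These sets are parallel, $\mathcal F_0=\mathcal F$, and $(\rho e,\rho e)\in\mathcal F_1$. Our iterates will satisfy
$$(x,y)\in\mathcal F_\mu,\qquad x\succ0,\qquad y\succeq\omega x^{-1},\qquad\langle x,y\rangle\le6n\omega,\qquad\text{where }\omega:=\mu\rho^2.\tag{3.1}$$

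We call a point $(u,v)$ of a set of the form (1.1) a *rough center* of that set if
$$u+\tfrac14e\succ0,\qquad v+\tfrac14e\succeq(u+\tfrac14e)^{-1},\qquad\langle u,v\rangle\le2n.\tag{3.2}$$
These conditions can be tested in $O(n^3)$ operations. The search direction points toward a rough center of the scaled constraints.

**Algorithm 3.1** *Given $\rho>0$ and $\epsilon\in(0,1)$, start with $(x,y,\mu):=(\rho e,\rho e,1)$. While $\mu>\epsilon$, do the following.*

*Direction Step: Let $\omega:=\mu\rho^2$, compute the Cholesky factorization $x=ll^T$, and let*
$$\mathcal F':=\{(l^{-1}x'l^{-T},\ l^Ty'l/\omega):(x',y')\in\mathcal F_{\mu/2}\}.$$
*Run Algorithm 3.2 on $\mathcal F'$, repeating it until it returns a rough center. Let $(x',y')\in\mathcal F_{\mu/2}$ be the corresponding point.*

*Update Step: Replace $(x,y)$ by $\frac45(x',y')+\frac15(x,y)$, and replace $\mu$ by $\frac35\mu$.*

The set $\mathcal F'$ has the form (1.1), with $l^Ta_kl$ in place of $a_k$ and $\omega H_2$ in place of $H_2$. Its data are found in $O(N^+)$ operations. Until Section 5 we denote it simply by $\mathcal F$.

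To find a rough center, we move along the pairs $(\exp\theta,\exp(-\theta))$, all of which are exactly centered, and make their average nearly feasible. Let
$$\gamma:=J^2/T,\qquad\delta:=1/(2J+2).$$
Let $\psi$ be a Taylor polynomial of $\exp$ about $0$, of degree $O(J)$, with error at most $T^{-4}$ on $[-J,J]$. For an integer $t\ge1$, let $2^{\ell(t)}$ be the largest power of $2$ dividing $t$, and let $t^-:=t-2^{\ell(t)}$.

**Algorithm 3.2** *Compute $K$ and the objects of Lem. 2.3, and work in the basis of that lemma. Draw independent $n\times J^2$ standard Gaussian matrices $\Omega_0,\dots,\Omega_{T-1}$, and compute all products $a_k\Omega_s$. Set $\theta_0:=0$, $\tilde x_0:=\tilde y_0:=e$, $\hat g_0:=2e$. For $s=0,\dots,T-1$, do the following.*

*Column Step (omitted for $s=0$): Let $d_s^x$ and $d_s^y$ be level-$\ell(s)$ compressions of $\psi(\theta_s)-\psi(\theta_{s^-})$ and $\psi(-\theta_s)-\psi(-\theta_{s^-})$. Let $\hat d_s$ be the level-$\ell(s)$ sample of $d_s:=d_s^x+d_s^y$. Set*
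$$\tilde x_s:=\tilde x_{s^-}+d_s^x,\qquad\tilde y_s:=\tilde y_{s^-}+d_s^y,\qquad\hat g_s:=\hat g_{s^-}+\hat d_s.$$

*Residual Step: Let $f_s:=Y(\hat g_s)-\tilde y_s$, a matrix that is not formed explicitly. Let $\kappa_i$ be $2J^{-2}$ times the squared norm of row $i$ of*
$$[\,\psi(\theta_s/2)\Omega_s,\ \ \psi(-\theta_s/2)\Omega_s,\ \ f_s\Omega_s\,].$$
*Let $\hat f_s$ be the $\pi$-sample of $f_s$ with $\pi_{ij}:=\min\{1,16\gamma(\kappa_i+\kappa_j)\}$. Abort if these steps have selected more than $J^9n^2$ entries in total.*

*Averaging Step: Set $\theta:=\theta_s-\gamma\hat f_s$. For $r=0,\dots,\ell(s+1)$ in turn, replace $\theta$ by $(1-\delta)\theta+\delta\theta_{s+1-2^r}$. Call the result $\theta_{s+1}$.*

*Finally, return $(\bar g-Y(\bar g),Y(\bar g))$, where*
$$\bar g:=\frac1T\sum_{s=0}^{T-1}(\tilde x_s+\tilde y_s)+\frac1T\sum_{\ell=0}^{J-1}2^\ell L_\ell\sum_{0<t<T,\ \ell(t)=\ell}(\hat d_t-d_t).\tag{3.3}$$

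**Lemma 3.1** *Algorithm 3.2 takes $\tilde O(N^+)$ expected operations.*

**Proof.** The products $a_k\Omega_s$ together form one product of shape $(mn,n,TJ^2)$, which costs $\tilde O(N)$. By Lem. 2.3, the rest of the initialization and (3.3) are also within the bound.

There are $T/2^{\ell+1}$ column steps of level $\ell$. By Horner's rule, a compression needs $O(J)$ products of an $n\times n$ matrix with an $n\times O(k_\ell)$ matrix. These cost $\tilde O(2^{\ell/2}\mathrm{mm}(n,n,\lceil\sqrt n\rceil))$. If $2k_\ell\le n$, it also needs elimination on a Gram matrix of order $2k_\ell$, which costs $O(k_\ell^3)=O(n^22^\ell)$. So all compressions together cost $\tilde O(n\cdot\mathrm{mm}(n,n,\lceil\sqrt n\rceil))$.

A level-$\ell$ sample selects at most $nn_\ell+2s_\ell=O(J(m+n)2^\ell)$ entries on average. Hence maintaining the vectors $A\hat g_s$ costs $\tilde O(m(m+n)n)$ in total.

Given $A\hat g_s$, we find in $O(m^2)$ operations a vector $\lambda$ with $f_s=q-\tilde y_s+A^*\lambda$. The stored products then give all the $\kappa_i$ in $\tilde O(mn+n^2)$ operations. Each selected entry of $f_s$ costs $O(m)$. Everything else takes $\tilde O(n^2)$ operations per step. ■

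## 4 Centering Properties of the Search Direction

In this section we assume that $\mathcal F$ contains a point $(\check x,\check y)$, unknown to the algorithm, with
$$\check x\succeq0,\qquad\check y\succeq0,\qquad\mathrm{tr}[\check x+\check y]\le7n,\qquad\langle\check x,\check y\rangle\le n/2.\tag{4.1}$$
We show that Algorithm 3.2 then succeeds with constant probability. All constants in $O(\cdot)$ are absolute and independent of $J_0$. Define
$$x_s:=\exp\theta_s,\qquad y_s:=\exp(-\theta_s),\qquad\Phi(\theta):=\mathrm{tr}[\exp\theta+\exp(-\theta)],$$
$$h_t^2:=\|x_t^{1/2}-x_{t^-}^{1/2}\|^2+\|y_t^{1/2}-y_{t^-}^{1/2}\|^2,\qquad W_s:=\sum_{t=1}^sh_t^2,\qquad B:=J^6n.$$

Let $\mathcal C(s)$ consist of the positive terms of $s,s^-,s^{--},\dots$. For $s\le T$ it has at most $J$ elements, and $t\in\mathcal C(s)$ exactly when $t\le s<t+2^{\ell(t)}$.

The first lemma shows that the averaging steps control the movement on all time scales at once.

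**Lemma 4.1** *Let $c:=(1-\delta)^{J+1}\ge\frac12$. For arbitrary $\hat f_0,\dots,\hat f_{T-1}\in\mathcal S$, the averaging steps give*
$$\theta_T=-c\gamma\sum_s\hat f_s,\qquad\frac{\Phi(\theta_T)-2n}{c}+\delta W_T\le\sum_s\big(\Phi(\theta_s-\gamma\hat f_s)-\Phi(\theta_s)\big).\tag{4.2}$$
*If $W_s\le J^4n$, then $\Phi(\theta_s)\le B$, $\|\theta_s\|_\infty\le J$, and, for $s\ge1$,*
$$\|x_s-x_{s^-}\|_1+\|y_s-y_{s^-}\|_1\le2\sqrt B\,h_s.\tag{4.3}$$

**Proof.** Let $D(\theta,\theta'):=\Phi(\theta)-\Phi(\theta')-\langle\nabla\Phi(\theta'),\theta-\theta'\rangle\ge0$. Expanding in the eigenvectors of the two arguments, and using $\exp z-1-z\ge(\exp(z/2)-1)^2$ for real $z$, gives $D(\theta_{t^-},\theta_t)\ge h_t^2$.

Consider a dyadic interval of $2^r$ steps. Let $\theta^{\rm in}$ be the value of $\theta$ at its start. Let $\theta^{\rm pre}$ and $\theta^{\rm out}$ be the values just before and just after the replacement with index $r$ at its end. Since $\theta^{\rm out}=(1-\delta)\theta^{\rm pre}+\delta\theta^{\rm in}$, we have
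$$\theta^{\rm out}-\theta^{\rm in}=(1-\delta)(\theta^{\rm pre}-\theta^{\rm in}),$$
$$\Phi(\theta^{\rm out})-\Phi(\theta^{\rm in})\le(1-\delta)\big(\Phi(\theta^{\rm pre})-\Phi(\theta^{\rm in})\big)-\delta D(\theta^{\rm in},\theta^{\rm out}).$$
For $r\ge1$, the change from "in" to "pre" is the sum of the changes from "in" to "out" over the two halves of the interval. Each pair $(\theta_{t^-},\theta_t)$ is the pair $(\theta^{\rm in},\theta^{\rm out})$ of one interval. Induction on $r$ gives (4.2).

If $W_s\le J^4n$, the triangle inequality gives
$$\sqrt{\Phi(\theta_s)}\le\sqrt{2n}+\sum_{t\in\mathcal C(s)}h_t\le\sqrt{2n}+\sqrt{JW_s}\le\sqrt B.$$
So $\|\theta_s\|_\infty\le\ln B\le J$. The same bounds hold at $s^-$. Then (4.3) follows from the Cauchy–Schwarz inequality and $\|z^2-w^2\|_1\le\|z-w\|\,\|z+w\|$ for $z,w\in\mathcal S$. ■

For the analysis, we drop the abort rule and add two tests to step $s$.

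(T1) Before the column step, test whether $W_s\le J^4n$.

(T2) Just before $\hat f_s$ is drawn, test whether $\gamma\|f_s\|\le\frac12$ and $c_i\le\kappa_i\le3c_i$ for all $i$, where $c_i:=(x_s+y_s+f_s^2)_{ii}$.

Let $\tau$ be the step at which a test first fails, with $\tau:=T$ if none does. From the moment of failure we set $\hat f_s:=0$ and perform only the averaging steps. Write $\mathsf E_s$ for expectation conditional on everything used before $\hat f_s$ is drawn.

**Lemma 4.2** *On the event $s<\tau$,*
$$\mathsf E_s\Phi(\theta_s-\gamma\hat f_s)-\Phi(\theta_s)\le-\gamma\langle x_s-y_s,f_s\rangle+\tfrac14\gamma\|f_s\|^2.\tag{4.4}$$
*Moreover, $\mathsf E\|\sum_{s<\tau}(\hat f_s-f_s)\|_\infty=O(T/\sqrt J)$.*

**Proof.** Omit the index $s$, and let $d:=\gamma(\hat f-f)$. Since $x+y\succeq2e$, we have $\kappa_i\ge2+f_{ij}^2$, so $|d_{ij}|\le|f_{ij}|/(16\kappa_i)\le1$. By independence, $V:=\mathsf E_sd^2$ is diagonal, with $V_{ii}\le\gamma(f^2)_{ii}/(16\kappa_i)$. Test (T2) therefore gives
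$$V\preceq\tfrac1{16}\gamma e,\qquad\langle x+y,V\rangle\le\tfrac1{16}\gamma\|f\|^2.$$
Let $z:=V-\gamma f$. Then $\|z\|_\infty\le1$ and $z^2\preceq V+2\gamma^2f^2$. By (F1) and the Golden–Thompson inequality,
$$\mathsf E_s\mathrm{tr}\exp(\theta-\gamma\hat f)\le\langle x,\exp z\rangle\le\langle x,e+z+z^2\rangle\le\langle x,\ e-\gamma f+2V+2\gamma^2f^2\rangle.$$
Add the corresponding inequality for $-\theta$. The second-order terms total at most $\gamma\|f\|^2(\frac18+2\gamma B)$, and $\gamma B\le J^{-16}$. This proves (4.4).

Next let $S:=\gamma J^{-1/2}\sum_{s<\tau}(\hat f_s-f_s)$. Applying (F1) conditionally at each step gives
$$\mathsf E\,\mathrm{tr}\exp(\pm S)\le n\exp\big(\gamma T/(16J)\big)=n\exp(J/16).$$
By Jensen's inequality, $\mathsf E\|S\|_\infty=O(J)$, which is the second claim. ■

We turn to the errors made in the column steps. Let $\alpha_t$ and $\beta_t$ be the errors of the two compressions at step $t$, and let $\xi_t:=L_{\ell(t)}(\hat d_t-d_t)$. All three are taken to be $0$ if that column step is not performed. Write $\xi_{[s]}:=\sum_{t\in\mathcal C(s)}\xi_t$, and define $\alpha_{[s]}$ and $\beta_{[s]}$ in the same way. Then
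$$\tilde x_s=\psi(\theta_s)+\alpha_{[s]},\qquad\tilde y_s=\psi(-\theta_s)+\beta_{[s]},\qquad A\hat g_s=Ag_s,\quad\text{where } g_s:=\tilde x_s+\tilde y_s+\xi_{[s]}.$$
Put $\eta_s^x:=\tilde x_s-x_s+\xi_{[s]}$ and $\eta_s^y:=\tilde y_s-y_s$. Since $Y(\hat g_s)=Y(g_s)$, the point of $\mathcal F$ with sum $g_s$ is
$$(u_s,v_s):=(x_s+\eta_s^x-f_s,\ \ y_s+\eta_s^y+f_s).\tag{4.5}$$
When $\tau=T$, (3.3) shows that the algorithm returns the average of these points.

Expand $\langle u_s,v_s\rangle$, and use $\langle x_s,y_s\rangle=n$ and $\langle\eta_s^x-\eta_s^y,f_s\rangle\le\frac12\|\eta_s^x-\eta_s^y\|^2+\frac12\|f_s\|^2$. This gives
$$-\langle x_s-y_s,f_s\rangle\le n-\langle u_s,v_s\rangle-\tfrac12\|f_s\|^2+r_s,\tag{4.6}$$
where
$$r_s:=\langle\eta_s^x,y_s\rangle+\langle x_s,\eta_s^y\rangle+\tfrac12\|\eta_s^x\|^2+\tfrac12\|\eta_s^y\|^2.$$

A sample of level $\ell$ stays in use for $2^\ell$ steps, and the iterates adapt to it during that time. The next lemma shows that the resulting bias is small.

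**Lemma 4.3** *We have*
$$\mathsf E\sum_{s<\tau}r_s\le O(nT/\sqrt J),\qquad\mathsf E\Big\|\sum_{s<\tau}\eta_s^x\Big\|_\infty+\mathsf E\Big\|\sum_{s<\tau}\eta_s^y\Big\|_\infty=O(T/\sqrt J).$$
*The process is stopped by (T2) with probability $O(1/J)$.*

**Proof.** Let $\Delta_t:=2\sqrt B\,h_t+4T^{-3}$ if column step $t$ is performed, and $\Delta_t:=0$ otherwise. By (T1), on every sample path,
$$\sum_t\Delta_t^2\le U^2,\qquad U:=3J^5n.$$
By (4.3), $\Delta_t$ bounds the sum of the trace norms of the two matrices compressed at step $t$. By Lem. 2.2, it also bounds $\|d_t\|$. Furthermore, $\Delta_t$ is determined before the random choices of that step.

While (T1) holds, $\psi(\pm\theta_s)$ differs from $\exp(\pm\theta_s)$ by at most $T^{-3}$ in trace norm. These differences add only $O(1)$ to the bounds below. We treat the other two sources of error separately.

*Compression errors.* We have $\sum_{0<t<T}2^{\ell(t)}\le JT$. Lem. 2.2 and the Cauchy–Schwarz inequality give
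$$\mathsf E\sum_{s<\tau}\|\alpha_{[s]}\|_\infty\le7\,\mathsf E\sum_t\Delta_t\sqrt{2^{\ell(t)}/n}\le7U\sqrt{JT/n}=O(J^{-13/2}T),$$
$$\mathsf E\sum_{s<\tau}\|\alpha_{[s]}\|^2\le J\,\mathsf E\sum_t2^{\ell(t)}\|\alpha_t\|^2\le7JU^2.$$
Since $\|y_s\|_1\le B$, the first bound also gives $\mathsf E\sum_{s<\tau}|\langle\alpha_{[s]},y_s\rangle|=O(nT/\sqrt J)$. The same bounds hold for $\beta$, with $x_s$ in place of $y_s$.

*Sampling errors.* The $\xi_t$ are martingale differences. By Lem. 2.3,
$$\mathsf E\sum_{s<T}\|\xi_{[s]}\|^2\le4JU^2,\qquad\mathsf E\,\Xi^2=O(J^2U^2),\quad\text{where }\Xi^2:=\sum_t4^{\ell(t)}\|\xi_t\|_\infty^2.\tag{4.7}$$
Let $\nu_t\le2^{\ell(t)}$ count the steps $s<\tau$ with $t\in\mathcal C(s)$. If $\xi_t\ne0$ and $\nu_t<2^{\ell(t)}$, then $t\in\mathcal C(\tau)$. Hence
$$\sum_t(2^{\ell(t)}-\nu_t)\|\xi_t\|_\infty\le\sqrt J\,\Xi.\tag{4.8}$$
Combining this with (F3) for $\sum_t2^{\ell(t)}\xi_t$, we get
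$$\mathsf E\Big\|\sum_{s<\tau}\xi_{[s]}\Big\|_\infty=\mathsf E\Big\|\sum_t\nu_t\xi_t\Big\|_\infty=O(J^{3/2}U).$$

To bound the bias, write
$$\sum_{s<\tau}\langle\xi_{[s]},y_s\rangle=\sum_t2^{\ell(t)}\langle\xi_t,y_t\rangle-\sum_t(2^{\ell(t)}-\nu_t)\langle\xi_t,y_t\rangle+\sum_t\ \sum_{s<\tau,\ t\in\mathcal C(s)}\langle\xi_t,y_s-y_t\rangle.$$
The first sum has mean zero, because $y_t$ is determined before $\xi_t$ is drawn. By (4.8), the second has absolute value at most $B\sqrt J\,\Xi$. For the third, follow the chain $s,s^-,\dots$ down to $t$ and use (4.3) to obtain
$$\|y_s-y_t\|_1^2\le M_t^2:=J\sum_{t<t'<t+2^{\ell(t)}}\Delta_{t'}^2.$$
Each $t'$ occurs for at most $J$ values of $t$, so $\sum_tM_t^2\le J^2U^2$. The third sum is thus at most $\sum_t2^{\ell(t)}\|\xi_t\|_\infty M_t\le JU\Xi$. Altogether,
$$\mathsf E\sum_{s<\tau}\langle\xi_{[s]},y_s\rangle\le O(J^{25/2}n^2).$$
Since $T\ge J^{24}n$, these estimates prove the first two claims.

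*Test (T2).* Since $Y(\check x+\check y)=\check y$, Lem. 2.1 and (4.1) show that, whenever (T2) is reached,
$$\|f_s\|\le\|g_s\|+\|\tilde y_s\|+14n\le O(\sqrt J\,U)+\|\xi_{[s]}\|.$$
By (4.7) and Markov's inequality, the first condition of (T2) fails at some step with probability $O(\gamma\sqrt J\,U)=O(1/J)$.

The matrix $\Omega_s$ is independent of $\theta_s$ and $f_s$. Multiplying by it changes each squared row norm by a $\chi^2$ factor with $J^2$ degrees of freedom. This factor lies in $[\frac34J^2,\frac54J^2]$ except with probability $\exp(-\Omega(J^2))$. There are at most $3nT\le3\cdot4^J$ such rows, and the error of $\psi$ is negligible because $c_i\ge2$. A union bound completes the proof. ■

**Lemma 4.4** *Under (4.1), Algorithm 3.2 returns a rough center with probability at least $1/5$.*

**Proof.** Define
$$\Gamma:=\sum_{s<\tau}\big(\langle u_s-\check x,v_s-\check y\rangle+\langle x_s,\check y\rangle+\langle\check x,y_s\rangle\big),$$
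$$Z:=\max\Big\{\Big\|\sum_{s<\tau}(u_s-x_s)\Big\|_\infty,\ \Big\|\sum_{s<\tau}(v_s-y_s)\Big\|_\infty\Big\}.$$
Monotonicity gives $\Gamma\ge0$. Expanding $\Gamma$ and using (4.1) gives
$$\Gamma-\tfrac12nT-7nZ\ \le\ \sum_{s<\tau}\langle u_s,v_s\rangle\ \le\ \Gamma+7nZ.\tag{4.9}$$
By (4.5), the identity in (4.2), and Lems. 4.2 and 4.3,
$$Z\le Z_0+\|\theta_T\|_\infty/(c\gamma)\qquad\text{for some }Z_0\ge0\text{ with }\mathsf EZ_0=O(T/\sqrt J).\tag{4.10}$$

Take expectations in the inequality of (4.2), divide by $\gamma$, and substitute (4.4), (4.6), Lem. 4.3, (4.9) and (4.10). The result is
$$\mathsf E\Big[\Gamma+\frac14\sum_{s<\tau}\|f_s\|^2+\frac\delta\gamma W_T\Big]\le\frac32nT+O\Big(\frac{nT}{\sqrt J}\Big)+\frac{\mathsf E\big[2n+7n\|\theta_T\|_\infty-\Phi(\theta_T)\big]}{c\gamma}.$$
For every $\theta$, we have $7n\|\theta\|_\infty-\Phi(\theta)\le7n\ln(7n)$. So the last term is $O(nJ/\gamma)=O(nT/J)$, and
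$$\mathsf E\Big[\Gamma+\frac14\sum_{s<\tau}\|f_s\|^2+\frac\delta\gamma W_T\Big]\le\Big(\frac32+O(J^{-1/2})\Big)nT.\tag{4.11}$$

All three terms on the left are nonnegative. In particular, $\mathsf EW_T=O(J^3n)$, so $W_T\le J^4n$ except with probability $O(1/J)$. On this event (T1) never fails and $\|\theta_T\|_\infty\le J$, so $Z\le Z_0+2T/J$. Also, by (T2) and (4.11), the expected number of entries selected in the residual steps is at most
$$96\gamma n\,\mathsf E\sum_{s<\tau}(B+\|f_s\|^2)=O(J^8n^2).$$

By Markov's inequality and Lem. 4.3, the following therefore hold together with probability at least $1-1.5/1.9-O(J^{-1/2})$:

- $\tau=T$, and the abort rule would not have been triggered;
- $Z\le T/70$;
- $\Gamma\le1.9nT$.

This probability exceeds $1/5$ when $J_0$ is large enough.

On this event the modified process agrees with Algorithm 3.2. Let bars denote averages over $s$, so that the output is $(\bar u,\bar v)$. Since $Z/T\le\frac14$ and inversion is operator convex and order reversing,
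$$\bar u+\tfrac14e\succeq\bar x\succ0,\qquad\bar v+\tfrac14e\succeq\bar y\succeq\bar x^{-1}\succeq(\bar u+\tfrac14e)^{-1}.$$
By Lem. 2.1 and (4.9), $\langle\bar u,\bar v\rangle\le(\Gamma+7nZ)/T\le2n$. ■

## 5 Global Linear Convergence and Complexity Analysis

We return to the original set $\mathcal F$ and assume that it contains a point $(x^*,y^*)$ with
$$0\preceq x^*\preceq\tfrac14\rho e,\qquad0\preceq y^*\preceq\tfrac14\rho e,\qquad\langle x^*,y^*\rangle\le\tfrac14n\epsilon\rho^2.\tag{5.1}$$
Any solution whose components have spectral norm at most $\rho/4$ qualifies. No interior feasible point is required.

The comparison point used next goes back to Mizuno [15] (see also [21, Lem. 5.1]). For $\mu\in[\epsilon/2,1]$, let
$$(\check x_\mu,\check y_\mu):=(1-\mu)(x^*,y^*)+\mu(\rho e,\rho e)\in\mathcal F_\mu.$$
By (5.1), $\langle\check x_\mu,\check y_\mu\rangle\le n\mu\rho^2$. So monotonicity gives
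$$\langle x,\check y_\mu\rangle+\langle\check x_\mu,y\rangle\le\langle x,y\rangle+n\mu\rho^2\qquad\forall(x,y)\in\mathcal F_\mu.\tag{5.2}$$

**Lemma 5.1** *Assume (5.1), and let $(x,y,\mu)$ satisfy (3.1) with $\epsilon<\mu\le1$. Then $\mathcal F'$ contains a point satisfying (4.1). For any rough center of $\mathcal F'$, the update step preserves (3.1).*

**Proof.** Abbreviate $(\check x',\check y'):=(\check x_{\mu/2},\check y_{\mu/2})$, and let $(d,w):=(\check x_\mu-\check x',\check y_\mu-\check y')$. Then $0\preceq d\preceq\check x'\preceq\check x_\mu$ and $0\preceq w\preceq\check y'\preceq\check y_\mu$. By (5.2),
$$\langle x,\check y'\rangle+\langle\check x',y\rangle\le7n\omega.\tag{5.3}$$
The two components of the image of $(\check x',\check y')$ in $\mathcal F'$ have total trace $\langle x^{-1},\check x'\rangle+\langle x,\check y'\rangle/\omega$. This is at most $7n$, by (5.3) and $y\succeq\omega x^{-1}$. Their inner product is $\langle\check x',\check y'\rangle/\omega\le n/2$. So (4.1) holds.

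In the original variables, (3.2) reads
$$x'+\tfrac14x\succ0,\qquad y'+\tfrac14\omega x^{-1}\succeq\omega(x'+\tfrac14x)^{-1},\qquad\langle x',y'\rangle\le2n\omega.$$
The new iterate $(x^+,y^+)=\frac45(x'+\frac14x,\ y'+\frac14y)$ lies in $\mathcal F_{3\mu/5}$. It satisfies $x^+\succ0$ and
$$y^+\succeq\tfrac{16}{25}\omega(x^+)^{-1}\succeq\tfrac35\omega(x^+)^{-1}.$$

It remains to bound $\langle x^+,y^+\rangle$. Both $(x,y)$ and $(x'+d,y'+w)$ lie in $\mathcal F_\mu$. By monotonicity, followed by (5.2) for $\mu/2$ and (5.3),
$$\begin{aligned}-\langle x-x',y-y'\rangle&\le\langle x'-x,w\rangle+\langle d,y'-y\rangle+\langle d,w\rangle\\&\le\langle x'+\tfrac14x,\check y'\rangle+\langle\check x',y'+\tfrac14y\rangle+\langle\check x',\check y'\rangle\\&\le\big(\tfrac52+\tfrac74+\tfrac12\big)n\omega.\end{aligned}$$
Hence
$$\langle x^+,y^+\rangle=\tfrac45\langle x',y'\rangle+\tfrac15\langle x,y\rangle-\tfrac4{25}\langle x-x',y-y'\rangle\le\tfrac{89}{25}n\omega\le6n\cdot\tfrac35\omega.\qquad■$$

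**Theorem 5.1** *Assume (5.1). With probability $1$, Algorithm 3.1 stops after $\lceil\log(1/\epsilon)/\log(5/3)\rceil$ iterations with positive definite $x,y$ such that $(x,y)\in\mathcal F_\mu$ for some $\mu\le\epsilon$, and*
$$\langle x,y\rangle\le6n\epsilon\rho^2,\qquad\langle x,y^*\rangle+\langle x^*,y\rangle\le7n\epsilon\rho^2,\qquad\mathrm{tr}[x+y]\le7n\rho.$$
*The expected number of operations is $\tilde O(N^+)\log(2/\epsilon)$, with $N^+$ given by (1.3). For $m=O(n)$ this is at most*
$$n^{25/8+o(1)}\log(2/\epsilon).$$

**Proof.** The starting point satisfies (3.1), so all iterates do by Lem. 5.1. By Lem. 4.4, each iteration calls Algorithm 3.2 at most five times on average, and Lem. 3.1 bounds the cost of a call. The final $\mu$ lies in $[\epsilon/2,\epsilon]$. The inequalities then follow from (3.1) and (5.2), because $\check x_\mu$ dominates both $x^*$ and $\mu\rho e$, and similarly for $\check y_\mu$.

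For the last claim we use the following bounds, due to [16] and subsequent work and collected in [19, Fact 2.1]:
$$\mathrm{mm}(n,n,\lceil\sqrt n\rceil)\le n^{2+o(1)},\qquad\mathrm{mm}(n,n,n)\le n^{9/4+o(1)},\qquad\mathrm{mm}(n,n,n^2)\le n^{25/8+o(1)}.\tag{5.4}$$
For $m=O(n)$, they give $N\le n^{25/8+o(1)}$, and the other terms of $N^+$ are at most $n^{3+o(1)}$. ■

Song and Zhang [19] assume a strictly feasible dual point, and they return an exactly feasible dual solution. Under that assumption we can do the same.

**Theorem 5.2** *Suppose that (1.2) has optimal solutions $x^\circ,\lambda^\circ$ with a common value $\mathrm{opt}$, and a dual slack $y^1=q+A^*\lambda^1\succeq re$ with $r>0$. Suppose that $x^\circ$, $y^\circ:=q+A^*\lambda^\circ$ and $y^1$ have spectral norm at most $R$. Only $r$ and $R$ need to be known. Let $\rho:=8R^2/r$ and $0<\epsilon\le r/(4\rho)$. Then, within the expected cost of Thm. 5.1, one can find $x\succ0$ and $\lambda$ with*
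$$q+A^*\lambda\succ0,\qquad-b^T\lambda\ge\mathrm{opt}-15n\epsilon\rho^2,$$
$$\|Ax-b\|_2\le\epsilon\|\rho Ae-b\|_2,\qquad\langle q,x\rangle\le\mathrm{opt}+14n\epsilon\rho^2+\|\lambda^\circ\|_2\|Ax-b\|_2.$$

**Proof.** Replace $q$ by $q-2\epsilon\rho e$, and let $t:=2\epsilon\rho/r\le\frac12$. The pair
$$x^*:=x^\circ,\qquad y^*:=(1-t)y^\circ+t(y^1-re)$$
is feasible for the shifted problem. It satisfies (5.1), since $\rho\ge8R$ and $\langle x^*,y^*\rangle\le tnR^2=\frac14n\epsilon\rho^2$.

Thm. 5.1 gives $x$ with $Ax-b=\mu(\rho Ae-b)$, and $y=(1-\mu)(q-2\epsilon\rho e)+\mu\rho e+A^*\lambda'$. Put $\lambda:=\lambda'/(1-\mu)$. Since $\mu\le\epsilon\le\frac12$,
$$0\prec q+A^*\lambda=\frac{y-\mu\rho e}{1-\mu}+2\epsilon\rho e\preceq2y+2\epsilon\rho e.$$
Therefore
$$\mathrm{opt}+b^T\lambda=\langle x^\circ,q+A^*\lambda\rangle\le14n\epsilon\rho^2+2n\epsilon\rho R\le15n\epsilon\rho^2.$$
Finally, $\langle q,x\rangle=\mathrm{opt}+\langle x,y^\circ\rangle-(\lambda^\circ)^T(Ax-b)$, and $y^\circ\preceq2y^*$. ■

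For $m=n^z$, convexity of the matrix multiplication exponents [14] and (5.4) give the following exponents of $n$.

| Range | Thm. 5.1 | Song and Zhang [19] |
|---|---|---|
| $\frac12\le z\le1$ | $\max\{3,\ \frac94+\frac78z\}$ | $\frac94+z$ |
| $z=1$ | $\frac{25}8$ | $\frac{13}4$ |
| $1\le z\le\frac32$ | $\max\{\frac74+\frac{11}8z,\ 1+2z\}$ | $2+\frac54z$ |

In these ranges, the new exponent is smaller exactly when $3/4<z<4/3$. For $m=O(n)$, the inner steps take at most $n^{3+o(1)}$ expected operations per iteration, which is almost linear in the size of the dense input when $m=\Theta(n)$. Any further improvement in multiplying an $n\times n$ matrix by an $n\times n^2$ matrix therefore carries over directly to the SDLP and the monotone SDLCP. Whether $\tilde O(N)$ operations per digit suffice for every $m$ remains open.
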